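# The Antenna Cost of Distributed Transceiver Optimization in Homogeneous MIMO Networks and Two-way Multihop Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many antennas a MIMO network needs when its transceiver weights must be computed in a number of message rounds that grows with neither the network size nor the transmit power. We assume Rayleigh fading, a finite interference range, and linear beamforming without symbol extension. First, we consider locally homogeneous networks whose nodes run a common rule, each with $d$ streams and $\Delta$ interfering neighbors. For fixed $d$ and large $\Delta$, a rate pre-log in $(2/3,1)$ with outage probability $1/\Delta$ requires $(1+o(1))\,d(\Delta+h)/2$ antennas per node, where $h$ is the Cheeger constant of the interference graph over sets of bounded diameter. This number is also sufficient. Centralized alignment needs about $d\Delta/2$. On networks of large girth, distributed algorithms therefore need asymptotically twice as many antennas, as many as zero forcing. Then, we consider long two-way multihop chains with an odd interference range of $D\ge3$ hops and $M$ antennas per node. A bounded number of rounds suffices if and only if $M\ge D+2$, and the optimal number is of order $D/(M-D-1)$, up to an additive constant.**

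## I. Introduction

Multiple antennas allow the links of a multihop network to reuse one frequency band. Interference alignment [2] can roughly halve the number of antennas required for this, compared with zero forcing at the receivers [3]–[5]. With a finite interference range, the required number need not grow with the network size [6]. However, the alignment equations couple the whole network, while each node can talk only to its neighbors.

Distributed algorithms address this difficulty by iterating local updates. Examples are the *max-SINR* algorithm [7] and message passing [8]. For two-way multihop networks, Ramamonjison, Tran, Sakaguchi and Araki [1] combined MMSE updates with a max-min power control that passes a single scalar between nodes. In simulations with six nodes, their end-to-end rate was close to a centralized upper bound. This raises the question of whether a fixed amount of coordination between neighbors can match centralized design when the network and the power grow.

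The closest earlier work is that of de Kerret and Gesbert [9]. They gave sufficient conditions for single-stream alignment with incomplete channel knowledge, using nested subnetworks that are solved in sequence. They also observed that extra antennas reduce the required knowledge, and proposed a heuristic for this tradeoff. The loss caused by a local view was studied for single-antenna channels in [10]. The converse bounds in [4], [5] allow global channel knowledge. We know of no earlier lower bound on the number of antennas that accounts for the number of rounds.

This work gives such a bound, together with a matching algorithm. In homogeneous networks of large degree, the number of antennas per stream that can be saved relative to zero forcing is, to first order, the edge density of the densest subnetwork that is visible locally. The lower bound allows unlimited messages, unlimited computation and arbitrary power control. For single-stream networks at the feasibility limit, we also prove a separation that holds at small degrees. For the two-way chain of [1] with a finite range, we find the exact antenna threshold and the order of the number of rounds.

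The lower bound runs an algorithm on many correlated channel realizations. We borrow this idea from the work of Gamarnik and Sudan [11] and Rahman and Virág [12] on independent sets. We control the runs with an entropy inequality of Csóka, Harangi and Virág [13]. The new step is to apply the dimension count of [3]–[5] jointly to all runs, through the subspaces that their outputs span. In a single run, the two ends of an interfering channel share the cost of its equations. When one end moves and the other does not, the moving end bears the entire cost.

Section II describes the model. Section III presents the algorithm, and Section IV proves the lower bounds. The two-way chain is treated in Section V.

## II. Network model and Problem formulation

There are $n$ nodes with $M$ antennas each. Every node is a transmit node or a receive node. A link carries one stream, and each node is an end of exactly $d$ links. Parallel links are allowed, so the model includes interference channels with $d$ streams per user.

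A receive node $u$ and a transmit node $v$ form a *link edge* if a link joins them. They form an *interference edge* if they are within range and no link joins them. Each edge has one channel matrix $\mathbf H_{uv}\in\mathbb C^{M\times M}$, and all entries are independent standard complex Gaussian variables. All other channels are zero. Every node has $\Delta\ge2$ interference edges, and $E$ denotes the set of these edges. In particular, half of the nodes transmit.

Link $l$ has power $p_l$ and unit-norm weights $\mathbf t_l,\mathbf r_l$. The total power of each transmit node is at most $P$. With unit noise variance,

$$\mathrm{SINR}_l=\frac{p_l|\mathbf r_l^\dagger\mathbf H_{l,l}\mathbf t_l|^2}{1+\sum_{k\ne l}p_k|\mathbf r_l^\dagger\mathbf H_{l,k}\mathbf t_k|^2},\tag{1}$$

where $\mathbf H_{l,k}$ is the channel from the transmit node of link $k$ to the receive node of link $l$.

Distances are measured in the graph of all edges. We use the local model of computation [14]. Each node initially holds the channels of its edges and an independent random seed. In each round, it exchanges arbitrary messages with its neighbors. Thus, in an *$r$-round algorithm*, the weights and powers of a node are measurable functions of the data held within distance $r$.

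Nodes have no preassigned names and run a common rule, although their seeds can serve as names. The rule may depend on $P$. For example, $T$ iterations of the max-SINR algorithm take $O(T)$ rounds.

A node is *served* if all its links have $\mathrm{SINR}_l\ge P^\alpha$. The network *attains pre-log $\alpha$ with outage $\delta$ in $r$ rounds* if, for arbitrarily large $P$, some $r$-round algorithm serves each node with probability at least $1-\delta$. Our problem is

$$(\mathcal P)\quad\begin{cases}\text{minimize}&M\\ \text{subject to}&\text{pre-log }\alpha\text{ is attained with outage }\delta\text{ in }r\text{ rounds.}\end{cases}$$

The network is *homogeneous to depth $R$* if the rooted balls of radius $R$ around all transmit nodes are isomorphic, and likewise for all receive nodes. Isomorphisms must preserve node roles, links and interference edges.

For a set $S$ of nodes, let $e(S)$ be the number of interference edges inside $S$, and let $\partial S$ be the set of those that leave $S$. Define

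$$\kappa_r=\max_S\frac{e(S)}{|S|},\qquad h_r=\min_S\frac{|\partial S|}{|S|}=\Delta-2\kappa_r,\qquad \rho_r=\frac{\Delta+h_r}{2}=\Delta-\kappa_r,\tag{2}$$

where $S$ ranges over nonempty sets with pairwise distances at most $2r+1$.

## III. Distributed transceiver design

### A. Cluster-based alignment algorithm

Let $\mathbf W_v\in\mathbb C^{M\times d}$ contain the weights of node $v$ before normalization, conjugated if $v$ is a receive node. We say that edge $uv$ is *solved* if

$$\mathbf W_u^{\mathsf T}\mathbf H_{uv}\mathbf W_v=\mathbf J_{uv},\tag{3}$$

where an entry of $\mathbf J_{uv}$ is one if its row and column belong to the same link, and zero otherwise. The next lemma uses the Jacobian method of [4], [5].

**Lemma 1.** *Fix full-rank matrices $\mathbf W_v$ outside a set $C$ of nodes. Suppose that each edge of a set $F$ is assigned to one of its ends in $C$, with at most $m$ edges per node. If $M\ge d(m+1)$, then for almost all channels on $F$ there are full-rank matrices on $C$ that solve all edges of $F$.*

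*Proof:* Choose bases so that each fixed matrix consists of $\mathbf I_d$ above a zero block. For $v\in C$, let $\mathbf W_v$ consist of $\mathbf I_d$ above a variable block $\mathbf Z_v$, and put $\mathbf Z_v=0$ elsewhere. Partition $\mathbf H_{uv}$ accordingly into blocks $\mathbf A,\mathbf B,\mathbf C,\mathbf D$. Then (3) reads

$$\mathbf A=\mathbf J_{uv}-\mathbf B\mathbf Z_v-\mathbf Z_u^{\mathsf T}\mathbf C-\mathbf Z_u^{\mathsf T}\mathbf D\mathbf Z_v .$$

This defines a polynomial map from the blocks $\mathbf Z,\mathbf B,\mathbf C,\mathbf D$ to the channels on $F$.

Reserve $d$ rows of $\mathbf Z_w$ for each edge assigned to $w$. For each edge, let $\mathbf B$ or $\mathbf C$ select its reserved rows, and set the other block to zero. At this point, with $\mathbf Z=0$, the differential is surjective. Hence the image contains a nonempty Zariski open set. ■

Here and below, a solution is selected by a fixed semialgebraic rule, so it is measurable.

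Assume homogeneity to depth $4r+2$. Fix a set $S$ that attains $\kappa_r$, and a transmit node $o\in S$. A *copy of $S$ at a transmit node $v$* is the image of $S$ under an isomorphism between the balls of radius $2r+1$ around $o$ and $v$. The algorithm covers the network with random copies. It then solves them in the reverse order, one subnetwork after another as in [9].

---
**Algorithm 1: Cluster-based alignment**

---
**Initialize** a proposal rate $\eta\in(0,1)$ and a number of phases $T$.

1) In each phase $j=1,\dots,T$, every transmit node independently proposes, with probability $\eta/|S|$, a uniformly random copy of $S$ at itself.
2) Let $\tau(w)$ be the first phase in which a proposal contains $w$. Node $w$ is *active* if this phase exists and only one of its proposals contains $w$ or a neighbor of $w$. Active nodes with the same first proposal form a *cluster*.
3) For $j=T,\dots,1$, each cluster of phase $j$ solves its internal edges and its edges to active nodes with $\tau>j$.
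4) Active transmit nodes give each link power $P/d$. The others stay silent.

---

### B. Outage analysis

**Theorem 1.** *Let the network be homogeneous to depth $4r+2$, let $\delta>0$, and suppose that*

$$M\ge d\left(\lceil\rho_r\rceil+d+1\right).$$

*For suitable $\eta$ and $T$, Algorithm 1 attains every pre-log $\alpha<1$ with outage $\delta$ in $C(r+1)$ rounds, where $C$ depends only on $\Delta$, $d$ and $\delta$.*

*Proof:* A set $A\subseteq S$ meets $\Delta|A|-e(A)\ge\rho_r|A|$ interference edges, with equality for $A=S$. Hence at most $\rho_r|A|$ interference edges meet $S$ without meeting $S\setminus A$. By Hall's theorem, all interference edges that meet $S$ can be assigned to their ends in $S$, with at most $\lceil\rho_r\rceil$ per node. The link edges add at most $d$ per node. The same holds for every copy.

Consider an edge that a cluster must solve in step 3. Each of its ends lies in the cluster or outside the cluster's copy of $S$. The edge is therefore assigned within the cluster. Its channel has not been used earlier, so Lemma 1 applies. Distinct clusters of one phase are not adjacent. Thus all edges between active nodes are solved almost surely. Every link with two active ends then has an SINR equal to $P$ times a positive random variable that does not depend on $P$.

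It remains to bound the probability of being inactive. Each node of $S$ has an interference neighbor in $S$, since removing an isolated node would increase the density. So each role accounts for a fraction at least $1/(\Delta+1)$ of $S$. Let $\mu$ be the expected number of proposals that contain $w$ in one phase. By homogeneity, $\mu$ depends only on the role of $w$. Double counting gives $\eta/(\Delta+1)\le\mu\le\eta$.

In a given phase, $w$ is covered with probability at least $1-e^{-\mu}\ge\mu/2$. The probability that it is covered and a second proposal meets its closed neighborhood is at most $\mu(\Delta+d+1)\eta$. Since the phases are independent,

$$\Pr(w\text{ is inactive})\le e^{-\eta T/(\Delta+1)}+2(\Delta+d+1)\eta .$$

Choose $\eta$ and $T$ to make this at most $\delta/(2d+2)$. A union bound over a node and its link partners gives outage at most $\delta$ for large $P$. Each phase takes $O(r+1)$ rounds. ■

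### C. Comparative schemes: centralized alignment and zero forcing

The interference edges can be oriented so that each node receives at most $\lceil\Delta/2\rceil$ of them. By Lemma 1, centralized alignment is possible with $d(\lceil\Delta/2\rceil+d+1)$ antennas. Zero forcing at the receivers, with random transmit weights, is possible with $d(\Delta+d)$ antennas. To first order, Theorem 1 lies between these values, since $\Delta/2\le\rho_r\le\Delta$.

## IV. Lower bounds for distributed algorithms

### A. Leakage and dimension counting

Let $X_v$ be the column space of $\mathbf W_v$, extended to dimension $d$ by a fixed rule if necessary. The *leakage* of an interference edge $uv$ is the maximum of $|\mathbf x^{\mathsf T}\mathbf H_{uv}\mathbf y|$ over unit vectors $\mathbf x\in X_u$, $\mathbf y\in X_v$. The edge is *aligned* if its leakage is zero.

**Lemma 2.** *Let $\Lambda$ bound the norms of all channels. If all links at both ends of an interference edge have SINR at least $\gamma\ge4d$, then its leakage is at most $4d^{3/2}\Lambda^3P/\gamma^{3/2}$.*

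*Proof:* Let $\mathbf T$ have the columns $\sqrt{p_k}\mathbf t_k$ of the transmit end $v$, and let $\mathbf R$ have the columns $\mathbf r_l$ of the receive end $u$. For either node, form the matrix $\mathbf G=(\sqrt{p_k}\,\mathbf r_l^\dagger\mathbf H_{l,k}\mathbf t_k)$ indexed by its $d$ links.

By (1), each diagonal entry has modulus at least $\sqrt\gamma$. The rest of its row has norm at most $\gamma^{-1/2}$ times that modulus. So the smallest singular value of $\mathbf G$ is at least $\sqrt\gamma(1-\sqrt{d/\gamma})\ge\sqrt\gamma/2$.

At $v$, we have $\mathbf G=\mathbf B\mathbf T$ with $\|\mathbf B\|\le\Lambda\sqrt d$. At $u$, we have $\mathbf G=\mathbf R^\dagger\mathbf B'$ with $\|\mathbf B'\|\le\Lambda\sqrt{dP}$. Therefore

$$\sigma_{\min}(\mathbf T)\,\sigma_{\min}(\mathbf R)\ge\frac{\gamma}{4d\Lambda^2\sqrt P}.$$

Equation (1) also gives $\|\mathbf R^\dagger\mathbf H_{uv}\mathbf T\|\le\Lambda\sqrt{dP/\gamma}$. Dividing these bounds proves the claim. ■

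For $\alpha>2/3$, the leakage between served nodes thus tends to zero as $P\to\infty$.

Next, consider *runs* $i=0,\dots,K$. Run $0$ has the original channels. In each other run, the channels on a set of edges, chosen independently of the channel values, are redrawn independently. Given $d$-dimensional subspaces $X_v^i$, put

$$U_v^i=X_v^0+\dots+X_v^i,\qquad a_v^i=\dim U_v^i-\dim U_v^{i-1},$$

with $U_v^{-1}=0$. Let $b_i$ be the number of interference edges that are not aligned in run $i$. Define

$$c(a,a')=d(a+a')-aa',\qquad z_v^i=a_v^i(M-d)+(d-a_v^i)(\dim U_v^i-d).$$

**Lemma 3.** *On any finite interference graph, almost surely, every choice of the subspaces satisfies*

$$\sum_{i=0}^K\Big(\sum_{uv\in E}c(a_u^i,a_v^i)-d^2b_i\Big)\le\sum_{i=0}^K\sum_v z_v^i.\tag{4}$$

*If the channels of run $i$ are independent of the subspaces of the earlier runs, then almost surely also*

$$d^2(|E|-b_i)\le\sum_v z_v^i.\tag{5}$$

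*Proof:* Suppose that each point of a constructible set of dimension at most $z$ imposes more than $z$ independent linear equations, depending algebraically on the point, on a Gaussian vector. The pairs that satisfy the equations form a set of smaller dimension than the space of this vector. Hence, almost surely, no point has all its equations satisfied.

Fix the redrawn edges, the numbers $a_v^i$ and the sets of unaligned edges. There are finitely many choices. Given $U_v^{i-1}$, the intersection $X_v^i\cap U_v^{i-1}$ has dimension $d-a_v^i$ and depends on $(d-a_v^i)(\dim U_v^i-d)$ parameters. Extending it to $X_v^i$ takes $a_v^i(M-d)$ more. So the right side of (4) bounds the dimension of the set of choices.

If $uv$ is aligned in run $i$, its channel vanishes as a linear form on $X_u^i\otimes X_v^i$. All earlier equations on this channel lie in $U_u^{i-1}\otimes U_v^{i-1}$. These two spaces intersect in dimension $(d-a_u^i)(d-a_v^i)$. So at least $c(a_u^i,a_v^i)$ equations are new. Since $c\le d^2$, this proves (4).

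For (5), condition on the earlier subspaces and apply the same argument to run $i$ alone. ■

For two runs, we will use the following form. Write $a_v=a_v^1$ and $g=M-d-d\Delta/2$.

**Lemma 4.** *Let $K=1$, on a graph with $n$ nodes and $\Delta n/2-m$ interference edges. Almost surely, if every node with $a_v>0$ has degree $\Delta$, then*

$$\frac12\sum_{uv\in E}(a_u-a_v)^2\le g\Big(dn+\sum_va_v\Big)+d^2(m+b_0+b_1).\tag{6}$$

*Proof:* We have $z_v^0=d(M-d)$, $z_v^1=a_v(M-a_v)$, and

$$\sum_{uv}c(a_u,a_v)=\sum_v\Big(d\Delta a_v-\frac\Delta2a_v^2\Big)+\frac12\sum_{uv}(a_u-a_v)^2 .$$

Substitute these in (4), and use $M-a-d\Delta+\Delta a/2=g-(\Delta/2-1)(d-a)\le g$. ■

Finally, we quote the entropy inequality. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 5** ([13, Theorem 1]). *On the $\Delta$-regular interference graph, let the finitely valued variables $Y_v$ be functions of finitely many independent inputs. Suppose that the nodes using any one input have pairwise distances at most $2r+1$. Then $\sum_{uv\in E}\mathsf H(Y_u,Y_v)\ge\rho_r\sum_v\mathsf H(Y_v)$. Equivalently,*

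$$\sum_{uv\in E}\mathsf I(Y_u;Y_v)\le\kappa_r\sum_v\mathsf H(Y_v).\tag{7}$$

### B. Correlated runs at high power

Suppose that the network is homogeneous to depth $r+1$ and attains pre-log $\alpha>2/3$ with outage $\delta$ in $r$ rounds. For $\boldsymbol\varepsilon\in[0,1]^K$, run the algorithm $K+1$ times. In run $i\ge1$, each channel and each seed of run $0$ is independently replaced by a fresh one with probability $\varepsilon_i$.

Consider the joint law of the replacement patterns, the channels and the subspaces $X_v^i$. These laws are tight, since Grassmannians are compact. They are also Lipschitz in $\boldsymbol\varepsilon$ in total variation, uniformly in $P$. A diagonal argument over rational $\boldsymbol\varepsilon$ therefore gives a sequence $P\to\infty$ along which they converge weakly for every $\boldsymbol\varepsilon$. We work with the limit laws, which have four properties.

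*Property 1:* Lemmas 3 and 4 apply, because the law of the channels and patterns is unchanged. By Lemma 2, each interference edge is aligned in each run with probability at least $1-2\delta$.

*Property 2:* The law of runs $0,\dots,i$ depends only on $\varepsilon_1,\dots,\varepsilon_i$, and is Lipschitz in total variation. By homogeneity, $\mathbf E a_v^i$ is the same for all nodes of one role.

*Property 3:* If $\varepsilon_i=0$, then all $a_v^i$ vanish. If $\varepsilon_i=1$, then the channels of run $i$ are independent of the earlier runs.

*Property 4:* Fix $i\ge1$. Given the subspaces, let the $Y_v$ be independent Bernoulli variables with means $a_v^i/d$. Then (7) holds.

The first three properties pass directly to weak limits. For the fourth, replace $\dim U_v^i$ by the number of eigenvalues above $\theta>0$ of the sum of the orthogonal projections onto $X_v^0,\dots,X_v^i$. By interlacing, the increments of this number lie in $\{0,\dots,d\}$.

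At finite $P$, Lemma 5 applies to the resulting Bernoulli variables. Each channel or seed, together with its replacements and their indicators, is one input, and each node has a private coin. For all but countably many $\theta$, the law of these variables converges to the corresponding law in the limit. Letting $\theta\to0$ recovers the true dimensions. Since (7) is continuous in the law, Property 4 follows.

### C. Optimality of the cluster-based algorithm

**Theorem 2.** *Let the network be homogeneous to depth $r+1$. If it attains a pre-log $\alpha>2/3$ with outage $\delta\le1/\Delta$ in $r$ rounds, then*

$$\frac Md\ge\frac{\Delta+h_r}{2}-\frac{6\Delta}{\ln\Delta}-4\Delta^{2/3}\tag{8}$$

*and*

$$\frac Md\ge\Delta-\kappa_r(2+\ln\Delta)-7\Delta^{2/3}.\tag{9}$$

*Proof:* Both bounds are trivial unless $\Delta>64$ and $M\le d\Delta$, so assume this. Put

$$s=\Delta^{-1/3},\qquad L=\ln(1/s),\qquad K=\lceil\Delta^{2/3}\rceil .$$

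*1) Choice of the runs.* We choose $\varepsilon_1,\dots,\varepsilon_K$ in turn so that

$$\max_v\mathbf Ea_v^i=sd,\qquad i=1,\dots,K.\tag{10}$$

Suppose that this has been done before run $i$. The maximum is continuous in $\varepsilon_i$ and vanishes at $0$. Suppose that it is at most $sd$ at $\varepsilon_i=1$. Take expectations in (5), using $\mathbf Eb_i\le\delta\Delta n\le n$ and $z_v^i\le Ma_v^i+d\dim U_v^i$. This gives

$$\Delta/2-1\le\Delta s+1+Ks\le\Delta^{2/3}+\Delta^{1/3}+2,$$

which is false for $\Delta>64$. So (10) has a solution. By Property 2, at least half of the nodes attain the maximum.

*2) Equations added by one run.* Fix $i\ge1$, take $Y_v$ as in Property 4, and let $s_v=\mathbf EY_v$. Then $s_v\le s$ and $\Sigma:=\sum_vs_v\ge sn/2$. With natural logarithms,

$$\mathsf H(Y_v)\le s_v\ln(e/s_v)\le Ls_v+s,$$

so $\sum_v\mathsf H(Y_v)\le(L+2)\Sigma$. For $\lambda>0$, the variational formula for relative entropy gives

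$$\lambda\,\mathbf E[Y_uY_v]\le\mathsf I(Y_u;Y_v)+\ln\big(1+(e^\lambda-1)s_us_v\big)\le\mathsf I(Y_u;Y_v)+e^\lambda s^2 .$$

Summing over the $\Delta n/2$ edges and using (7), we get

$$\sum_{uv}\mathbf E[Y_uY_v]\le\beta\Sigma,\qquad\beta=\frac{\kappa_r(L+2)+e^\lambda s\Delta}{\lambda}.$$

Since $\mathbf E[a_u^ia_v^i]=d^2\,\mathbf E[Y_uY_v]$, it follows that

$$\mathbf E\sum_{uv}c(a_u^i,a_v^i)\ge d^2(\Delta-\beta)\Sigma=d(\Delta-\beta)\,\mathbf E\sum_va_v^i.\tag{11}$$

*3) Counting over all runs.* Let $A=\sum_{i\ge1}\mathbf E\sum_va_v^i$, so that $A\ge Ksdn/2$. The term $i=0$ on the left of (4) is nonnegative. Moreover, $\sum_iz_v^i\le(M+dK)\dim U_v^K$. Hence (4) and (11) give

$$d(\Delta-\beta)A-d^2Kn\le(M+dK)(A+dn).$$

Dividing by $dA$,

$$\Delta-\beta-\frac2s\le\Big(\frac Md+K\Big)\Big(1+\frac2{Ks}\Big).$$

Therefore

$$\frac Md\ge\Delta-\beta-\frac2s-\frac{2\Delta}{Ks}-K\ge\Delta-\beta-4\Delta^{2/3}.$$

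For $\lambda=L$, we have $\beta\le\kappa_r+2\Delta/L$ because $2\kappa_r\le\Delta$. This proves (8). For $\lambda=1$, we have $\beta=\kappa_r(L+2)+e\Delta^{2/3}$, which proves (9). ■

Theorems 1 and 2 solve problem $(\mathcal P)$ to first order when the number of rounds is bounded.

**Corollary 1.** *Fix $d$ and $\alpha\in(2/3,1)$, and let $\delta=1/\Delta$.*

*1) Consider a sequence of networks that, for each $R$, are eventually homogeneous to depth $R$ with the same balls as a fixed connected infinite network. Let $h=\inf|\partial S|/|S|$, over finite nonempty sets $S$, be the Cheeger constant of that network. The least $M$ for which a fixed number of rounds suffices on all but finitely many networks of the sequence is*

$$d\,\frac{\Delta+h}{2}+O\!\left(\frac{\Delta}{\ln\Delta}\right).$$

*2) If a network has no parallel links and its girth exceeds $4r+3$, every $r$-round algorithm needs $M\ge d\Delta-O(\Delta^{2/3})$.*

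*The implied constants depend only on $d$.*

*Proof:* In the first case, $h_r$ eventually equals its value in the infinite network, and these values decrease to $h$. Apply (8) for every $r$, and Theorem 1 for an $r$ with $h_r\le h+1$. In the second case, all balls of radius $2r+1$ are trees. So the network is homogeneous to depth $r+1$ and $\kappa_r<1$, and (9) applies. ■

*Remark.* Lattice meshes have $h=0$, so distributed design costs no antennas to first order. On networks of large girth, it loses the entire first-order gain of alignment over zero forcing.

### D. Networks at the feasibility limit

The error terms in Theorem 2 make it informative only for very large $\Delta$. Two runs already give a separation at small degrees.

**Theorem 3.** *Let $d=1$, let $\Delta$ be even, and let $M=\Delta/2+1$. Centralized alignment is almost surely possible. However, if the network is homogeneous to depth $r+1$ and attains a pre-log $\alpha>2/3$ with outage $\delta$ in $r$ rounds, then $\delta\ge h_r^2/(200\Delta^2)$.*

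*Proof:* Apply Lemma 1 to an Eulerian orientation of $E$. The direct channels are independent of the resulting weights, which proves the first claim.

For the second, assume $\delta<1/4$, take $K=1$, and note that $Y_v=a_v$. At $\varepsilon_1=1$, an edge aligned in run 1 almost surely has an end with $Y_v=1$, since its channel is independent of run 0. Hence $\max_v\mathbf EY_v\ge(1-2\delta)/2>1/4$. Choose $\varepsilon_1$ so that this maximum equals $1/4$.

Let $\zeta$ be the average of $\Pr(Y_u\ne Y_v)$ over $E$. Since $g=m=0$, (6) gives $\zeta\le8\delta$. Let $\phi$ be the binary entropy function, and measure entropies in bits. By (7), Fano's inequality and concavity,

$$h_r\frac n2\,\phi(1/4)\le\sum_{uv}\big(\mathsf H(Y_u|Y_v)+\mathsf H(Y_v|Y_u)\big)\le\Delta n\,\phi(\zeta).$$

As $\phi(1/4)>0.8$ and $\phi(\zeta)\le2\sqrt\zeta$, we obtain $\zeta\ge h_r^2/(25\Delta^2)$. ■

## V. Two-way multihop chains

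We now return to the topology of [1]. Nodes $1,\dots,N$ lie on a line, odd nodes transmit, and consecutive nodes are joined by a link. By reciprocity, weights that remove all interference also do so in the reverse slot.

Interference reaches $D$ hops, where $D\ge3$ is odd. The interference edges thus have lengths $3,5,\dots,D$, and one round carries information over at most $D$ hops. Away from the ends, $d=2$ and $\Delta=D-1$. Put

$$g=M-D-1,\qquad Q=3+5+\dots+D=\frac{(D+1)^2}{4}-1.$$

In this section, nodes may know their positions and share randomness. Since the end-to-end rate depends on the weakest link, all links must be served together.

**Theorem 4.** *1) If $M\ge D+2$, then for every $N$ there is an algorithm with at most $6D/g+6$ rounds that almost surely removes all interference and leaves all direct gains nonzero.*

*2) Let $\alpha>2/3$ and $N\ge16(r+2)D+2$. Suppose that, for arbitrarily large $P$, some $r$-round algorithm achieves $\min_l\mathrm{SINR}_l\ge P^\alpha$ with probability at least $2/3$. Then $M\ge D+2$ and*

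$$r\ge\frac{D}{64g}-2 .$$

### A. Two-stage algorithm

Each node chooses a plane $X_v\subset\mathbb C^M$. The channel of an edge $uv$ restricts to a bilinear form on $X_u\times X_v$. On an interference edge, we require this form to vanish, which is four equations. On a link edge, we require it to be singular, which is one equation. A solution is *regular* if each link form has rank one and the two kernels at each relay are distinct.

---
**Algorithm 2: Two-stage alignment**

---
**Initialize** consecutive segments of $B=D+\lceil(D+1)^2/g\rceil$ nodes. The last may be shorter.

1) Each odd segment finds a regular solution for its internal edges.
2) Each even segment extends the regular solution to all edges that meet it.
3) A relay takes the weight for each of its links from the kernel belonging to its other link. An end node takes any vector of its plane outside its kernel.

---

Step 3 removes the three interference terms on each link edge, and regularity makes the direct gain nonzero. To show that steps 1 and 2 are possible, we use Schubert calculus, which was applied to alignment in [5].

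*Proof of Theorem 4, part 1:* Consider a segment with positions $1,\dots,B$. We first show that the equations on all edges meeting it have a solution, for arbitrary channels and arbitrary fixed planes outside it. Dummy nodes and zero channels reduce step 1 and the end segments to this case.

Let $f(x)=\min\{1,\max\{0,x/(B-D)\}\}$. For the edge $(x,x+j)$, assign a fraction $f(x)$ of its equations to $x$, and the rest to $x+j$. Nothing is assigned outside the segment. From its two edges of length $j$, node $x$ receives a total fraction

$$f(x)+1-f(x-j)\in\left[1,\;1+\frac j{B-D}\right].$$

So it receives at least one link equation. Its total number of equations is at most

$$2D-1+\frac{1+4Q}{B-D}\le2D-1+g\le2(M-2).$$

By the integrality of network flows, an integer assignment with these two properties exists.

Let $\mathcal S_v$ be the tautological bundle on the Grassmannian of planes at $v$, taken to be trivial if $X_v$ is fixed. The equations define a section of a direct sum of vector bundles. A link edge contributes $\det\mathcal S_u^*\otimes\det\mathcal S_v^*$, whose Chern class is $\sigma_1\otimes1+1\otimes\sigma_1$. An interference edge contributes $\mathcal S_u^*\otimes\mathcal S_v^*$, whose top Chern class is

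$$\sigma_{22}\otimes1+\sigma_{21}\otimes\sigma_1+\sigma_2\otimes\sigma_{11}+\sigma_{11}\otimes\sigma_2+\sigma_1\otimes\sigma_{21}+1\otimes\sigma_{22}.$$

Here the $\sigma$'s are Schubert classes. If the product of the edge classes is nonzero, every section has a zero [15]. Products of Schubert classes have nonnegative coefficients, so it suffices to find one nonzero term.

On each edge, select a term whose degrees match the integer assignment. At each node, this gives a product of degree $t\le2(M-2)$ with at least one factor $\sigma_1$. Using $\sigma_{21}=\sigma_1\sigma_{11}$ and $\sigma_{22}=\sigma_{11}^2$, write it with factors $\sigma_1$, $\sigma_2$ and $\sigma_{11}$ only.

Start from one factor $\sigma_1$. By Pieri's rule, the product of $\sigma_{k+1,k}$ with $\sigma_2$ or $\sigma_{11}$ contains $\sigma_{k+2,k+1}$. The remaining factors $\sigma_1$ then add one box each. So the product contains $\sigma_{\lceil t/2\rceil,\lfloor t/2\rfloor}$, which is nonzero because $\lceil t/2\rceil\le M-2$. A solution therefore exists for all channels.

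For regularity, consider the actual edges treated by one segment. Form the variety of pairs of planes and channels that satisfy their equations. It is a fiber bundle over a product of Grassmannians. Its fiber is a product of linear spaces and irreducible quadrics, so the variety is irreducible. We have just shown that it maps onto the channel space.

Regularity is a Zariski open condition on this variety, including distinctness from any kernel fixed in step 1. It is nonempty, since for given planes the link forms can be prescribed freely. The regular pairs are thus dense, and their image contains a nonempty Zariski open set of channels. The channels treated in step 2 are independent of step 1. Hence both steps succeed almost surely.

Since $B\ge D$, distinct segments of the same parity share no edge. The weights of a node depend only on data fewer than $3B$ positions away. Two nodes $x$ positions apart are at distance at most $x/D+2$. The number of rounds is therefore at most $3B/D+2\le6D/g+6$. ■

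### B. Lower bound on the number of rounds

*Proof of Theorem 4, part 2:* Take a window of $n=16(r+2)D$ consecutive relays and divide it into eight equal segments. Run the algorithm twice with the same randomness. In run 1, redraw only the interference channels that cross the midpoint of a segment.

Pass to a weak limit as $P\to\infty$. By Lemma 2, with probability at least $1/3$ all interference edges in the window are aligned in both runs. We work on this event.

Only the $(r+1)D$ nearest nodes on each side of a midpoint can have $a_v>0$. These nodes have full degree in the window. The redrawn channels are independent of run 0, so almost surely each redrawn edge has an end with $a_v>0$.

In one segment, the arithmetic progressions with steps $3,5,\dots,D$ form $Q$ edge-disjoint paths. Each contains a redrawn edge and has $a_v=0$ at both ends. Hence each has at least two edges with $a_u\ne a_v$. Over the eight segments, $\sum_{uv}(a_u-a_v)^2\ge16Q$.

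The window has $\Delta n/2-Q$ interference edges. Lemma 4 with $d=2$ and $m=Q$ gives

$$8Q\le g\Big(2n+\sum_va_v\Big)+4Q .$$

Thus $g\ge1$. Since $a_v\le2$, we also get $Q\le gn=16g(r+2)D$. The bound on $r$ follows from $Q\ge D^2/4$. ■

## VI. Conclusion

We studied linear transceiver design with a bounded number of message rounds, under Rayleigh fading and a finite interference range. In homogeneous networks of large degree whose nodes run a common rule, the number of antennas per stream needed at high power is $(\Delta+h)/2$ to first order. Distributed design therefore matches centralized alignment to first order on lattices, and needs twice as many antennas on networks of large girth. For long two-way chains, $D+2$ antennas are necessary and sufficient, and the required number of rounds decreases inversely with the antenna surplus. It remains open how fast the number of rounds must grow with the power when the number of antennas lies between the centralized and distributed thresholds.
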